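# Sharp Thresholds for Token Collapse in Perturbed Self-Attention Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention with identity weights merges the tokens of almost every prompt into one cluster. We determine how large a change of the model is needed to prevent this, for $n$ tokens on $\mathbb S^{d-1}$ at inverse temperature $\beta\ge Cn^2(d+\log n)$. The change may depend on depth and may destroy the gradient structure of the dynamics. We find two phase transitions. First, the smallest perturbation that sustains $k\ge3$ clusters on a set of prompts of positive measure has size $\Theta_{n,d}(\beta e^{-\alpha_k\beta})$, where $1-\alpha_k$ is the largest inner product in an optimal $k$-point spherical code. Second, for even $n$, the largest ball of value matrices around the identity in which almost every prompt collapses has radius exactly $e^{-2\beta}$. For odd $n$ we find the sharp leading constant.

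## 1 Introduction

Deep stacks of attention layers tend to make their tokens indistinguishable (Dong et al., 2021). This *token collapse* is well understood in an idealized model with identity weights and no feed-forward block. Practical networks have other weights, which vary across layers and are modified by fine-tuning (Hu et al., 2022). We ask how far one can move from the idealized model before its conclusion fails.

**Particle modeling.** Following Sander et al. (2022) and Geshkovski et al. (2025), we treat depth as time and normalized tokens as particles on the sphere:
$$
\dot x_i=\mathsf P_{x_i}\sum_{j=1}^n\frac{e^{\beta\langle x_i,x_j\rangle}}{\sum_l e^{\beta\langle x_i,x_l\rangle}}\,V(t)x_j,\qquad \mathsf P_x=I-xx^\top. \tag{1}
$$
For $V=I$ this is an analytic gradient flow. Trajectories converge, almost all of them avoid saddles, and the only stable states have a single cluster. Geshkovski et al. (2025) leave the extension to more general weights open. The argument does not carry over, since a non-symmetric or depth-dependent $V$ can keep the tokens moving forever.

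**Perturbation modeling.** We consider two kinds of change:

- **Value updates**, $V(t)=I+\Delta(t)$, of any rank.
- **General perturbations**, which also include feed-forward blocks, extra heads and query-key updates.

We look for the smallest change that stops collapse, and for the smallest one that keeps a given number of clusters apart.

**Contributions.**

- **Clustering without a gradient structure.** Under small perturbations, every trajectory settles into separated clusters (Proposition 3.1).
- **Instability of many clusters.** The motion of the cluster centers expands volume, so only a null set of prompts keeps too many of them (Proposition 3.2).
- **Thresholds given by spherical codes.** We find the cost of $k$ clusters up to factors independent of $\beta$ (Theorem 4.1).
- **An exact radius.** For value updates and even $n$, the threshold is $e^{-2\beta}$ (Theorem 4.3).

### Related Work

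**Almost-global collapse.** For $V=I$, Geshkovski et al. (2025) prove collapse of almost every prompt in several regimes, including $\beta\gtrsim_d n^2$. All $\beta\ge0$ are covered by Markdahl et al. (2018) and Criscitiello et al. (2024) for $d\ge3$, and by Polyanskiy et al. (2025) for $d=2$. Karagodin et al. (2024) treat causal attention. Altafini (2025) treats uniform attention ($\beta=0$) with a constant symmetric $V$. To our knowledge, no almost-global collapse theorem was available for (1) with $\beta>0$ and a deterministic non-scalar $V$.

**Other weights.** Abella et al. (2025) allow time-varying weights for prompts in a hemisphere. Koubbi et al. (2024) view low-rank adaptation as a perturbation of the token dynamics. They show that a spectral gap of $V$ stabilizes the limit of prompts in a cone. Altafini (2025) and Kuehn and Yoon (2026) give local stability criteria for antipodal states, and our two-cluster example is a computation of that type. The new part of Theorem 4.3 is the global converse. Álvarez-López et al. (2026) describe stationary measures in the presence of a gradient perceptron, and leave non-conservative drifts open.

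**Metastability and tools.** Geshkovski et al. (2024) show that separated clusters survive for exponentially long times. We determine what it costs to keep them forever. Our proof uses the divergence approach to almost-global convergence (Rantzer, 2001) and the notion of asymptotic phase (Fenichel, 1974). Spherical codes also govern the capacity of Hopfield models with fixed memories (Hu et al., 2024).

## 2 Setup: Perturbed Self-Attention on the Sphere

**Notation.** Let $n,d\ge2$, $\mathbb S=\mathbb S^{d-1}$, and let $\mathbb B$ be the closed unit ball. Vectors carry the Euclidean norm and matrices the operator norm. A *prompt* is an initial state $X=(x_1,\dots,x_n)\in\mathbb S^n$. Null sets refer to the uniform measure.

**Dynamics.** We study
$$
\dot x_i=v(t,x_i,X),\qquad v(t,x,X)=\mathsf P_x\big(m(x,X)+u(t,x,X)\big),\qquad m(x,X)=\frac{\sum_je^{\beta\langle x,x_j\rangle}x_j}{\sum_je^{\beta\langle x,x_j\rangle}}. \tag{2}
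$$

**Assumption 2.1.** The perturbation $u:[0,\infty)\times\mathbb B\times\mathbb B^n\to\mathbb R^d$ is $C^2$ in $(x,X)$. It and these derivatives are bounded and piecewise continuous in $t$.

This is assumed throughout. The *size* of $u$ is
$$
\|u\|_{C^1}=\sup\max\{|u|,\|D_xu\|,\|D_{x_1}u\|,\dots,\|D_{x_n}u\|\}.
$$
Equation (1), with $V$ piecewise continuous, is the case $u=\Delta(t)m$. For $\beta\ge1$ its size is at most $3\beta\sup_t\|\Delta(t)\|$, because $\|D_xm\|\le\beta$ and $\|D_{x_j}m\|\le1+2\beta$.

**Definition 2.2.** A prompt *forms $k$ $\rho$-separated clusters* if its tokens split into $k$ nonempty classes such that distances within classes tend to zero, and distances between classes are at least $\rho$ for all large $t$. It *forms $k$ clusters* if this holds for some $\rho>0$. It *collapses* if $k=1$.

For $0<\rho\le1$ and a sufficiently large absolute constant $C_0$, consider the condition
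$$
\beta\rho^2\ge C_0\big(d+\log(n/\rho)\big). \tag{H$_\rho$}
$$

**Assumption 2.3 (Low temperature).** Condition (H$_\rho$) holds with $\rho=1/(4n)$.

It suffices that $\beta\ge Cn^2(d+\log n)$ for an absolute constant $C$.

**Spherical codes.** Define
$$
\alpha_k=\max_{y_1,\dots,y_k\in\mathbb S}\ \min_{a\ne b}\big(1-\langle y_a,y_b\rangle\big),\qquad \theta_2=e^{-2\beta},\qquad \theta_k=\beta e^{-\alpha_k\beta}\quad(k\ge3).
$$
The sequence $\alpha_k$ is nonincreasing, and regular polygons give $\alpha_k\ge8/k^2$. By Rankin (1955), $\alpha_k=k/(k-1)$ for $2\le k\le d+1$, and $\alpha_k=1$ for $d+2\le k\le2d$.

## 3 Clusters Under Perturbations

### 3.1 Formation of Clusters

The first result holds for all prompts.

**Proposition 3.1.** Suppose Assumption 2.3 holds and $\|u\|_{C^1}\le e^{-\beta/n^2}$. Then every prompt forms $\frac1{4n}$-separated clusters, and their diameters decay exponentially.

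The centers need not converge. The interaction energy need not be monotone either, but it increases whenever two tokens are at an intermediate distance, which is all the proof needs.

### 3.2 Instability via Volume Growth

Attention contracts volume inside a cluster. Between distant clusters it expands volume, because the attraction grows rapidly as they approach each other. A configuration with many clusters must contain a close pair, which gives a lower bound on the expansion.

**Proposition 3.2.** Suppose (H$_\rho$) holds, $2\le k\le n$, and $\|u\|_{C^1}\le\rho^2\theta_k/(100n^2d)$. Then the prompts that form at least $k$ $\rho$-separated clusters are a null set.

For fixed $\rho$ and $d$, this only requires $\beta\gtrsim\log n$.

## 4 Phase Transitions in the Number of Clusters

### 4.1 Phase Transition With Respect to Perturbation Size

**Theorem 4.1.** Suppose Assumption 2.3 holds, and let $2\le k\le n$.

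1. **Below the threshold.** If $\|u\|_{C^1}\le\theta_k/(1600n^4d)$, almost every prompt forms at most $k-1$ clusters.
2. **Above the threshold.** There is a depth-independent two-layer perceptron $u(x)$, with $k$ neurons and $\|u\|_{C^1}\le64n^3\theta_k$, for which a nonempty open set of prompts forms exactly $k$ clusters.

Letting $\beta$ grow gives the following immediate consequence, with the convention $\alpha_1=\infty$.

**Corollary 4.2.** Fix $n,d$ and $\alpha>0$ outside $\{\alpha_2,\dots,\alpha_n\}$. For all large $\beta$, the largest number of clusters that a perturbation of size at most $e^{-\alpha\beta}$ can sustain on a set of positive measure is $\max\{k\le n:\alpha_k>\alpha\}$.

For $n\ge2d$ there are three regimes:

- If $\alpha>2$, almost every prompt collapses.
- As $\alpha$ decreases from $2$ to $1$, the $k$-th cluster becomes available at $\alpha=k/(k-1)$, up to $k=d+1$.
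- As $\alpha$ crosses $1$, all numbers of clusters from $d+2$ to $2d$ become available at once.

### 4.2 Phase Transition With Respect to the Value Matrix

Let $R$ be the supremum of all $\varepsilon$ such that almost every prompt collapses under (1) whenever $\sup_t\|V(t)-I\|\le\varepsilon$.

**Theorem 4.3.** Under Assumption 2.3,
$$
R=e^{-2\beta}\quad(n\text{ even}),\qquad \Big|R-\frac{n^2+1}{n^2-1}\,e^{-2\beta}\Big|\le e^{-5\beta/2}\quad(n\text{ odd}).
$$

The radius comes from a spectral condition. Let $\lambda_-(t)\le\lambda_+(t)$ be the extreme eigenvalues of the symmetric part of $V(t)$.

**Proposition 4.4.**

1. Suppose $\sup_t\|V(t)-I\|\le3e^{-2\beta}$ and
$$
\inf_t\big(\lambda_-(t)-\lambda_+(t)\tanh\beta\big)>0. \tag{3}
$$
Under (H$_\rho$), the prompts that form two or more $\rho$-separated clusters are a null set. Under Assumption 2.3, almost every prompt collapses.
2. Let $\beta>0$, let $n$ be even, and let $V=\mathrm{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)$ with $0<\lambda_2<\lambda_1\tanh\beta$. Then a nonempty open set of prompts forms two antipodal clusters.

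For even $n$ under Assumption 2.3, this has three consequences:

- **Condition number.** Collapse holds almost everywhere for all symmetric $I\preceq V(t)\preceq\kappa I$ if $\kappa<\coth\beta$. It can fail if $\kappa>\coth\beta$.
- **Depth dependence.** Depth-dependent and non-symmetric updates need the same norm to stop collapse as constant diagonal ones.
- **Rank.** A rank-one update of norm $\varepsilon$ has $\lambda_-\le1\le\lambda_+$ and $\lambda_+-\lambda_-=\varepsilon$. The radius for rank-one updates therefore lies in $[1-\tanh\beta,\coth\beta-1]$, and is asymptotic to $2e^{-2\beta}$.

## 5 Discussion

The cost of holding clusters apart is set by the strongest attraction in their best-separated arrangement. For two clusters of equal mass, this balance can be computed exactly.

The unconditional collapse statements need $\beta\gtrsim n^2(d+\log n)$. The factor $n^2$ enters only through Proposition 3.1. For even $n$ the bound $R\le e^{-2\beta}$ holds at every temperature, and identity (7) below gives equality when $n=2$. We have not proved equality for all even $n$ and all $\beta$, nor optimized the powers of $n$ in Theorem 4.1.

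## A General results

### A.1 Conventions

Assume (H$_\rho$), and put $\sigma=e^{-\beta\rho^2/2}$ and $\mu=e^{-2\beta}\le\sigma$. The notation $\tilde O(\cdot)$ hides a factor $(n\beta)^C$ with $C$ absolute.

We have $d\le\beta$, $\rho^{-2}\le\beta$ and $n\beta\le\beta\rho^2e^{2\beta\rho^2/C_0}$. Hence, for any absolute $c>0$, a quantity that is $\tilde O(\sigma^c)$ is smaller than any prescribed absolute constant once $C_0$ is large. We use this finitely many times.

For unit vectors we write $c_{ij}=\langle x_i,x_j\rangle$ and $w_{ij}=e^{\beta(c_{ij}-1)}=e^{-\beta|x_i-x_j|^2/2}$.

### A.2 Contraction inside a cluster

**Lemma A.1.** Let $\|u\|_{C^1}\le\beta\sigma$. Suppose $X\in\mathbb S^n$ splits into classes of diameter at most $\sqrt\sigma$, at mutual distance at least $\rho$. For $x$ in the convex hull of a class and all $\xi\in\mathbb R^d$,
$$
\langle\xi,D_xv(t,x,X)\xi\rangle\le-\tfrac34|\xi|^2 .
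$$
In particular, $\frac{d}{dt}|x_i-x_j|\le-\frac34|x_i-x_j|$ within a class.

*Proof.* Take $i$ in the class and $l$ outside it. The softmax weight of $l$ at $x$ is at most
$$
e^{\beta\langle x,x_l-x_i\rangle}\le\sigma e^{2\beta\sqrt\sigma}\le2\sigma .
$$
So the softmax average of $|x_j-x|^2$ is at most $9n\sigma$, and $|m-x|\le3\sqrt{n\sigma}$. Since $D_xm$ is $\beta$ times the softmax covariance, $\|D_xm\|\le9n\beta\sigma$. Also $|x|\ge1-\sqrt\sigma$. Therefore
$$
D_xv=\mathsf P_xD_x(m+u)-\langle x,m+u\rangle I-x(m+u)^\top=-I-xx^\top+\tilde O(\sqrt\sigma).
$$
For the last claim, integrate along the segment from $x_j$ to $x_i$. ∎

### A.3 Reduction to the cluster centers

Fix a partition into classes of sizes $n_1,\dots,n_k$. The states that are constant on classes form an invariant copy of $\mathbb S^k$. On it, the *reduced dynamics* is $\dot y=f(t,y)$, where
$$
f_a=\sum_{b\ne a}p_{ab}\mathsf P_{y_a}y_b+\mathsf P_{y_a}u,\qquad p_{ab}=\frac{n_bw_{ab}}{Z_a},\qquad Z_a=n_a+\sum_{b\ne a}n_bw_{ab}. \tag{4}
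$$
Let $\mathcal N_T\subset\mathbb S^k$ be the closed set of states at time $T$ whose reduced trajectory keeps all mutual distances at least $\rho/2$ forever.

**Lemma A.2.** Let $\|u\|_{C^1}\le\beta\sigma$. If $\mathcal N_T$ is null in $\mathbb S^k$ for every integer $T\ge0$, then the prompts that form $\rho$-separated clusters with this partition are null in $\mathbb S^n$.

*Proof.* Choose one token $y_a$ in each class, and put $z_i=x_i-y_a$ for the others. Below, $L$ denotes constants that depend on $n,d,\beta,\rho,u$ but not on $T$ or $\eta$. The number $\eta>0$ is small in terms of these constants.

Let $\mathcal K_T$ be the closed set of states at time $T$ whose trajectory satisfies
$$
|y_a(t)-y_b(t)|\ge\rho\quad(a\ne b),\qquad |z(t)|\le\eta e^{-(t-T)/2},\qquad t\ge T .
$$
By Lemma A.1, each prompt in question reaches $\mathcal K_T$ at some integer time $T$. Flow maps are diffeomorphisms, so it suffices to show that $\mathcal K_T$ is null. Shift time so that $T=0$, and put $\zeta(t)=\eta e^{-t/2}$.

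**Step 1: estimates near $z=0$.** In the linear coordinates $(y,z)$, equation (2) reads
$$
\dot y=f(t,y)+g(t,y,z),\qquad \dot z=h(t,y,z).
$$
The functions $g,h$ vanish at $z=0$ and have bounded $C^2$ norms on the convex set $\mathbb B^n$. So each is a bounded Lipschitz matrix function times $z$. Write $\delta$ for the difference between two trajectories starting in $\mathcal K_0$. Then
$$
|g|\le L\zeta,\qquad |\delta g|\le L(|\delta z|+\zeta|\delta y|),\qquad |\delta h-D_zh(t,y,0)\delta z|\le L\zeta(|\delta y|+|\delta z|). \tag{5}
$$
Since $h_i=v(t,y_a+z_i,X)-v(t,y_a,X)$, the matrix $D_zh(t,y,0)$ is block diagonal with blocks $D_xv$. Lemma A.1 applies to each block.

**Step 2: asymptotic phase.** Where all mutual distances are at least $\rho/4$, the field (4) and its derivative on $\mathbb S^k$ are $\tilde O(\sigma^{1/16})$. Compose it with the radial projections $y_a\mapsto y_a/|y_a|$ and multiply by a smooth cutoff with gradient $\tilde O(1)$. This gives a field $\hat f$ on $\mathbb R^{kd}$ that is tangent to $\mathbb S^k$, is $\frac1{50}$-Lipschitz, and has bounded second derivatives. It equals $f$ at points of $\mathbb S^k$ with mutual distances at least $\rho/2$.

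Let $\phi_t$ be the flow of $\hat f$ from time $t$ back to time $0$. Grönwall's inequality gives $\|D\phi_t\|,\|D\phi_t^{-1}\|\le e^{t/50}$ and $\|D^2\phi_t\|\le Le^{3t/50}$. For $X\in\mathcal K_0$, define
$$
\Theta(X)=\lim_{t\to\infty}\phi_t(y(t))=y(0)+\int_0^\infty D\phi_t(y(t))\,g(t,y(t),z(t))\,dt\in\mathbb S^k .
$$
At time $t$, the $\hat f$-trajectory from $\Theta(X)$ is within
$$
e^{t/50}\int_t^\infty e^{s/50}L\zeta(s)\,ds\le\rho/4
$$
of $y(t)$. It is therefore a trajectory of $f$, and $\Theta(X)\in\mathcal N_0$.

**Step 3: slicing.** Cover $\mathbb S$ by finitely many open sets, each with a Lipschitz map $y\mapsto O(y)$ into the orthogonal matrices such that $O(y)e_1=y$. Fix one such set for each $y_a$, and write $x_i=O(y_a)\xi_i$ for the other tokens. The coordinates $(y,\xi)$ preserve the product measure.

Take two points of $\mathcal K_0$ with the same $\xi$, and put $A=|\delta y|$ and $B=|\delta z|$. Since $z_i=O(y_a)(\xi_i-e_1)$, we have $B(0)\le L\eta A(0)$. By (5) and Lemma A.1, for small $\eta$,
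$$
\dot A\le A/25+LB,\qquad \dot B\le-B/2+L\zeta A .
$$
Thus $\frac d{dt}(A+2LB)\le(A+2LB)/10$, which gives $A(t)\le2A(0)e^{t/10}$. The second inequality then gives $B(t)\le L\eta A(0)e^{-2t/5}$. Consequently
$$
|\delta\Theta-\delta y(0)|\le L\int_0^\infty\Big(e^{3t/50}\zeta A+e^{t/50}(B+\zeta A)\Big)dt\le L\eta A(0)\le\tfrac12A(0).
$$
On each slice of $\mathcal K_0$ with $\xi$ fixed, $\Theta$ is therefore injective with a $2$-Lipschitz inverse. Its image lies in the null set $\mathcal N_0$, so the slice is null in $\mathbb S^k$. Fubini's theorem finishes the proof. ∎

## B Proofs of results in Section 3

### B.1 Proof of Proposition 3.1

Here $\rho=1/(4n)$. The distances $\rho$, $1/(2n)$ and $1/n$ correspond to the weights $\sigma$, $\sigma^4$ and $\sigma^{16}$, and $|u|\le\sigma^{32}$. Put
$$
\mathcal E=\sum_{i<j}w_{ij},\qquad G_i=\sum_jw_{ij}\mathsf P_{x_i}x_j,\qquad D=\max_{i<j}\min\{w_{ij},1-w_{ij}\}.
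$$
Then $\nabla\mathcal E=\beta G$ and $\dot x_i=G_i/Z_i+\mathsf P_{x_i}u$, where $Z_i=\sum_jw_{ij}\in[1,n]$.

**Step 1: a gradient bound.** We claim that
$$
D\ge\sigma^4\quad\Longrightarrow\quad |G|\ge\frac{D}{4\beta\sqrt n}. \tag{6}
$$
Let the pair $(p,q)$ attain $D$, so that $|x_p-x_q|\le1/(2n)$. Join tokens at distance at most $1/n$, and let $\mathcal I$ be the component containing $p$ and $q$. As in the low-temperature argument of Geshkovski et al. (2025), this component lies in a hemisphere. Indeed $|x_i-x_p|\le1$ for $i\in\mathcal I$, so $c_{ip}\ge1/2$.

By symmetry of $w_{ij}$,
$$
\sum_{i,j\in\mathcal I}w_{ij}\langle\mathsf P_{x_i}x_j,x_p\rangle=\sum_{i,j\in\mathcal I}w_{ij}(1-c_{ij})c_{ip}\ge w_{pq}(1-c_{pq})\ge\frac{w_{pq}(1-w_{pq})}{\beta}\ge\frac D{2\beta}.
$$
The terms with $i\in\mathcal I$ and $j\notin\mathcal I$ total at most $n^2\sigma^{16}\le D/(4\beta)$ in absolute value. Since $\sum_{i\in\mathcal I}\langle G_i,x_p\rangle\le\sqrt n|G|$, claim (6) follows.

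**Step 2: finitely many excursions.** While $D\ge\sigma^4$, (6) gives $\sqrt n\,\sigma^{32}\le|G|/(2n)$. Hence $|\dot X|\le2|G|$ and $|\dot D|\le4\beta|G|$ almost everywhere, and
$$
\dot{\mathcal E}\ge\frac{\beta|G|^2}{2n}\ge\frac{D|\dot D|}{32\beta n^{3/2}} .
$$
Call a maximal time interval on which $D>\sigma^4$ an *excursion*. Every excursion is bounded, because $\mathcal E$ is bounded and increases there at a rate bounded below. An excursion that starts at level $\sigma^4$ and reaches level $\sigma$ increases $\mathcal E$ by at least
$$
\frac{\sigma^2-\sigma^8}{64\beta n^{3/2}}>n^2\sigma^4 .
$$

Let $J$ count the pairs with $w_{ij}>1/2$. At both ends of such an excursion, $|\mathcal E-J|\le n^2\sigma^4/2$. So $J$ is strictly larger at the end. Between these excursions $D<\sigma$, and $J$ is constant. As $J\le n^2$, there are finitely many of them, and $D<\sigma$ for all large $t$.

**Step 3: the clusters.** From then on, each pair has either $|x_i-x_j|>\rho$ or $|x_i-x_j|^2\le4\sigma/\beta\le\sigma$. By continuity, no pair changes type. The second relation is transitive because $2\sqrt\sigma<\rho$. Lemma A.1, applied to its classes, gives exponential decay of the diameters. ∎

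### B.2 Proof of Proposition 3.2

If $\alpha_k<\rho^2/2$, no $k$ points are $\rho$-separated and there is nothing to prove. Otherwise $\|u\|_{C^1}\le\beta\sigma$. By Lemma A.2, it suffices to show that $\mathcal N_T$ is null for each partition with at least $k$ classes.

We bound the divergence of (4) where all distances are at least $\rho/2$. The attention part is $f_a^0=\beta^{-1}\nabla_{y_a}\log Z_a$. The spherical Laplacian of $w_{ab}$ in $y_a$ is $\big(\beta^2(1-c_{ab}^2)-(d-1)\beta c_{ab}\big)w_{ab}$. Thus
$$
\operatorname{div}_{y_a}f_a^0=\sum_{b\ne a}p_{ab}\big(\beta(1-c_{ab}^2)-(d-1)c_{ab}\big)-\beta|f_a^0|^2 .
$$
We have $\sum_{b\ne a}p_{ab}\le n\sigma^{1/4}\le1/2$, so Cauchy–Schwarz gives $|f_a^0|^2\le\frac12\sum_{b\ne a}p_{ab}(1-c_{ab}^2)$. Therefore
$$
\operatorname{div}f^0\ge\sum_{a\ne b}p_{ab}\,\psi(c_{ab}),\qquad \psi(c)=\frac\beta2(1-c^2)-(d-1)c .
$$
On $[-1,-\frac12]$ we have $\psi\ge\frac12$. On $[-\frac12,1-\rho^2/8]$ we have $\psi\ge\beta\rho^2/16-d\ge\beta\rho^2/32\ge1$. So every term is positive.

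Some pair has $c_{ab}\ge1-\alpha_k$, and for it $p_{ab}\ge e^{-\alpha_k\beta}/n$. If $k\ge3$, this pair also has $c_{ab}\ge-\frac12$. For every $k\ge2$ we obtain
$$
\operatorname{div}f^0\ge\frac{\rho^2\theta_k}{32n}.
$$
The perturbation changes the divergence by at most
$$
\sum_a(d-1)(n_a+2)\|u\|_{C^1}\le3nd\|u\|_{C^1}\le\frac{3\rho^2\theta_k}{100n}.
$$
So $\operatorname{div}f$ is bounded below by a constant $\kappa>0$ along all trajectories from $\mathcal N_T$. By Liouville's formula, the image of $\mathcal N_T$ at time $t$ has volume at least $e^{\kappa(t-T)}\operatorname{vol}(\mathcal N_T)$. The state space has finite volume, so $\mathcal N_T$ is null. ∎

## C Proofs of results in Section 4

### C.1 Proof of Theorem 4.1

Since $\alpha_k\ge8/n^2$, we have $64n^3\theta_k\le e^{-\beta/n^2}$. So Proposition 3.1 applies in both parts. Part 1 then follows from Proposition 3.2 with $\rho=1/(4n)$.

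For part 2, let $y_1,\dots,y_k$ attain $\alpha_k$. Their mutual distances are at least $4/n$. Take a smooth activation $\varphi$ with $\varphi=0$ on $(-\infty,-2]$, $\varphi=1$ on $[-1,\infty)$ and $0\le\varphi'\le2$. Set
$$
u(x)=\gamma\sum_{a=1}^k\varphi\big(n^2(\langle x,y_a\rangle-1)\big)\,y_a,\qquad\gamma=32n\theta_k .
$$
On $\mathbb B$, neuron $a$ is active only when $|x-y_a|<2/n$. At most one neuron is active at any point, so $\|u\|_{C^1}\le2n^2\gamma=64n^3\theta_k$.

We use an invariant-cap argument, as in Geshkovski et al. (2025) and Koubbi et al. (2024). Place the tokens in the open caps of angular radius $r=1/\beta$ around the $y_a$, leaving no cap empty. On cap $a$ we have $u=\gamma y_a$. Suppose token $i$ is the first to reach the boundary of its cap $a$.

- A token $j$ in the same cap gives $\langle\mathsf P_{x_i}x_j,y_a\rangle=\langle x_j,y_a\rangle-c_{ij}\cos r\ge0$.
- A token $j$ in another cap has softmax weight at most $e^{2-\alpha_k\beta}$, and $|\langle\mathsf P_{x_i}x_j,y_a\rangle|\le|\mathsf P_{x_i}x_j|\sin r$. For $k=2$ we also have $|\mathsf P_{x_i}x_j|\le|x_i+x_j|\le2r$. So for every $k$ its contribution is at least $-2e^2r\theta_k\sin r$.

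Since $\sin r\ge r/2$,
$$
\frac d{dt}\langle x_i,y_a\rangle\ge\sin r\,\big(\gamma\sin r-2e^2nr\theta_k\big)>0,
$$
which is impossible at a first exit. The tokens therefore stay in their caps. Each cap has diameter less than $1/(4n)$, so by Proposition 3.1 it holds exactly one cluster. ∎

### C.2 Two clusters under a value update

Let $V=I+\Delta$ with $\sup_t\|\Delta(t)\|\le3\mu$. Consider the reduced dynamics of two centers $x,y$ with masses $n_1,n_2$. Put $s=x+y$ and $r=x-y$, so that $s\perp r$ and $|s|^2+|r|^2=4$. The cross-attention weights are
$$
q_1=\frac{n_2w}{n_1+n_2w},\qquad q_2=\frac{n_1w}{n_2+n_1w},\qquad w=\mu e^{\beta|s|^2/2}.
$$
The equations are $\dot x=\mathsf P_xV(x-q_1r)$ and $\dot y=\mathsf P_yV(y+q_2r)$. Adding and subtracting them gives, for some scalars $\kappa,\kappa'$,
$$
\dot s=Vs-(q_1-q_2)Vr-\kappa s-\kappa'r,\qquad \dot r=(1-q_1-q_2)Vr-\kappa r-\kappa's .
$$
When $s,r\ne0$, write $\hat s,\hat r$ for their directions. Orthogonality yields
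$$
\frac d{dt}\log\frac{|s|}{|r|}=\langle\hat s,V\hat s\rangle-(1-q_1-q_2)\langle\hat r,V\hat r\rangle-(q_1-q_2)\frac{|r|}{|s|}\langle\hat s,\Delta\hat r\rangle. \tag{7}
$$

**Lemma C.1 (Equal masses).** If $n_1=n_2$ and (3) holds, then $\mathcal N_T$ is null.

*Proof.* Here $q_1=q_2$ and $1-q_1-q_2=\frac{1-w}{1+w}\in[0,\tanh\beta]$. By (3), the right side of (7) is bounded below by a positive constant. So $r\to0$ unless $s(T)=0$, and $\mathcal N_T\subset\{y=-x\}$. ∎

**Lemma C.2 (General masses).** Put $\Gamma=(n_1/n_2+n_2/n_1)\mu$. If
$$
\sup_t\big(\lambda_+(t)-\lambda_-(t)\big)\le\Gamma-\mu^{5/4},
$$
then $\mathcal N_T$ is null.

*Proof.* **Step 1: trapped pairs are nearly antipodal.** Since $w\ge\mu$, we have $q_1+q_2\ge\Gamma-\tilde O(\mu^2)$. When $|s|\ge\mu^{2/3}$, the right side of (7) is at least
$$
\lambda_--\lambda_++(q_1+q_2)(1-3\mu-6\mu^{1/3})\ge\mu^{5/4}-\tilde O(\mu^{4/3})\ge\tfrac12\mu^{5/4}.
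$$
Then $|s|$ keeps increasing and $r\to0$. So trajectories from $\mathcal N_T$ satisfy $|s|<\mu^{2/3}$ for all $t\ge T$.

**Step 2: expansion in $s$.** Let $F(x)=(I-xx^\top)\Delta x$, an odd cubic map. The equations become
$$
\dot x=(1-2q_1)F(x)+q_1\mathsf P_xVs,\qquad \dot y=(1-2q_2)F(y)+q_2\mathsf P_yVs .
$$
Substitute $y=s-x$, $\mathsf P_xs=s-\frac12|s|^2x$ and $\mathsf P_ys=s-\frac12|s|^2y$. For $|s|\le\mu^{2/3}$, the weight $q_1$ equals $(n_2/n_1)\mu+\tilde O(\mu^2)$ and has Lipschitz constant $\tilde O(\mu^{5/3})$. The same holds for $q_2$ with the masses exchanged. Hence
$$
\dot s=DF(x)s+\Gamma s+R_1,\qquad \dot x=F(x)+\frac{n_2}{n_1}\mu s+R_2, \tag{8}
$$
where $R_1,R_2$ are $\tilde O(\mu^{5/3})$-Lipschitz in $(x,s)$. With $\nu=\langle x,Vx\rangle\le\lambda_+$, direct differentiation gives
$$
\langle\xi,DF(x)\xi\rangle=\langle\xi,V\xi\rangle-\nu|\xi|^2+O\big(\mu|\langle x,\xi\rangle||\xi|\big). \tag{9}
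$$

**Step 3: two trapped trajectories.** Let $\delta x,\delta s$ be the differences between two trajectories from $\mathcal N_T$. Consider times at which $|\delta s|\ge\mu^{1/3}|\delta x|$. By Step 1, $|\delta x|\le2\mu^{1/3}$ at such times. The identities $|x|=1$ and $\langle x,s\rangle=|s|^2/2$ hold on both trajectories, so
$$
|\langle x,\delta x\rangle|\le\mu^{1/3}|\delta x|,\qquad |\langle x,\delta s\rangle|\le2\mu^{1/3}|\delta s| .
$$
Also $\delta(DF(x)s)=DF(x)\delta s+O(\mu^{5/3}|\delta x|)$. Equations (8) and (9) now give
$$
\frac d{dt}|\delta s|\ge\big(\lambda_--\nu+\Gamma-\tilde O(\mu^{4/3})\big)|\delta s|\ge\tfrac12\mu^{5/4}|\delta s|. \tag{10}
$$
If in addition $|\delta s|\le2\mu^{1/3}|\delta x|$, they give
$$
\frac d{dt}|\delta x|\le\big(\lambda_+-\nu+\tilde O(\mu^{4/3})\big)|\delta x| .
$$
The first rate exceeds the second by at least $\mu^{5/4}-\tilde O(\mu^{4/3})>0$. So the ratio $|\delta s|/|\delta x|$ increases whenever it lies in $[\mu^{1/3},2\mu^{1/3}]$.

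Suppose $\delta x(T)=0$ and $\delta s(T)\ne0$. The ratio cannot cross this interval downward, so (10) holds forever. This contradicts the boundedness of $s$. Hence for each $x$ at most one $y$ has $(x,y)\in\mathcal N_T$, and $\mathcal N_T$ is null by Fubini's theorem. ∎

### C.3 Proof of Proposition 4.4

**Part 1.** The perturbation has size at most $9\beta\mu$. This is at most $\beta\sigma$, and at most $\rho^2\theta_3/(100n^2d)$ because $\theta_3=\beta\mu^{3/4}$. By Proposition 3.2, only a null set of prompts forms three or more $\rho$-separated clusters.

For two clusters we apply Lemma A.2. Lemma C.1 handles equal masses. For unequal masses, $\Gamma\ge(2+4/n^2)\mu$, while (3) gives
$$
\lambda_+-\lambda_-\le(1-\tanh\beta)(1+3\mu)\le2\mu+6\mu^2\le\Gamma-\mu^{5/4}.
$$
So Lemma C.2 applies. Under Assumption 2.3, Proposition 3.1 shows that all remaining prompts collapse.

**Part 2.** Place $n_1$ tokens at $e_1$ and $n_2$ tokens at $-e_1$. This is an equilibrium. Tangent displacements $\xi_i\perp e_1$ change the softmax weights $p_{ij}$ only at second order. For $i$ in class $a$, the linearization is
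$$
\dot\xi_i=\lambda_2\sum_jp_{ij}\xi_j-\lambda_1(1-2q_a)\xi_i=:\sum_jM_{ij}\xi_j . \tag{11}
$$
The matrix $M$ has nonnegative off-diagonal entries. By Gershgorin's theorem after a diagonal scaling, its eigenvalues have negative real parts if $M\omega<0$ entrywise for some positive vector $\omega$.

For $n_1=n_2$ we have $M\mathbf 1=(\lambda_2-\lambda_1\tanh\beta)\mathbf 1<0$. The equilibrium is thus asymptotically stable, and it attracts an open set. ∎

### C.4 Proof of Theorem 4.3

**Even $n$.** Since $\tanh\beta=(1-\mu)/(1+\mu)$,
$$
(1-\varepsilon)-(1+\varepsilon)\tanh\beta=\frac{2(\mu-\varepsilon)}{1+\mu}.
$$
If $\sup_t\|\Delta(t)\|\le\varepsilon<\mu$, then (3) holds and almost every prompt collapses. If $\mu<\varepsilon<1$, part 2 of Proposition 4.4 applies with $\lambda_1=1+\varepsilon$ and $\lambda_2=1-\varepsilon$. Hence $R=\mu$.

**Odd $n$.** Put $\gamma_n=(n^2+1)/(n^2-1)\le5/4$. Every split into two classes has $\Gamma\ge2\gamma_n\mu$, with equality for the masses $(n\pm1)/2$.

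If $\sup_t\|\Delta(t)\|\le\gamma_n\mu-\mu^{5/4}$, Lemma C.2 applies to every split. As in C.3, Propositions 3.1 and 3.2 and Lemma A.2 then give collapse of almost every prompt.

Conversely, let $\varepsilon=\gamma_n\mu+\mu^{5/4}$. In (11), take $\lambda_1=1+\varepsilon$, $\lambda_2=1-\varepsilon$ and the masses $(n\pm1)/2$. Let $\omega$ equal $n_2/n_1$ on the first class and $n_1/n_2$ on the second. Then
$$
(M\omega)_i=(\Gamma-2\varepsilon)\omega_i+\tilde O(\mu^2)=-2\mu^{5/4}\omega_i+\tilde O(\mu^2)<0 .
$$
So an open set of prompts does not collapse. The two bounds give $|R-\gamma_n\mu|\le\mu^{5/4}=e^{-5\beta/2}$. ∎
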